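# Learning through theories with arbitrary outcomes and payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pęski proved that, in a tight language, every informative theory implies one that is both informative and brief. His theorem assumes finitely many outcomes, and its proof counts them. This paper removes the assumption and allows any bounded payoff. The least long-run loss of every theory is determined by its best single *forecast pattern*, up to a factor that depends only on the language. In product languages the factor is one. For exact prediction with any outcome space, a theory is informative if and only if it implies one pattern of the form "at least one of these finitely many guesses is right," with suitably placed guesses. All other theories force mistakes at a rate bounded below independently of the outcome space. Pęski's criterion of generic support becomes false for countably many outcomes, and the new criterion reduces to it in the binary case.

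## 1. Introduction

A theory is useful if it predicts well and can be stated briefly. (Pęski, n.d.) identifies a class of languages, called tight, in which these requirements do not conflict. In such a language, a theory that allows almost all outcomes to be predicted implies finitely many patterns that do the same. Every other theory forces a fixed positive fraction of mistakes.

The theorem concerns a finite set of outcomes. Many theories are about integers, real numbers or more complicated objects. An example is the statement that a matrix of real-valued ratings has rank at most five. The decision maker may also be paid for coming close to the outcome, or for naming a short list that contains it.

Such problems lie outside the entropy method used in the finite case. One observation can now carry unlimited information, so counting the possible worlds says little about the difficulty of prediction. This paper proves the theorem for all outcome spaces and extends it to a bound on the loss of every theory under every bounded payoff.

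### 1.1. Language

A model assigns an outcome $\theta(x)\in Y$ to each instance $x\in X$. A language is a group $G$ of permutations of $X$. The basic statements in this paper are *guessing patterns*:

$$\forall g\in G\ \ \exists i\in I:\qquad \theta(ga_i)=f_i\big(\theta(ga_1),\dots,\theta(ga_{i-1})\big). \tag{1.1}$$

Here $a_1,\dots,a_r$ are fixed instances. Those with index in $I$ are the targets, and the others serve only as evidence. The pattern promises one correct guess but does not say which. A *forecast pattern* replaces each guess by a set of outcomes. Its *width* is the loss that can be guaranteed when the outcome is known to lie in the forecast set.

Such a pattern is called generic if its targets form a generic set in Pęski's sense and no target is preceded by a twin. Twins are instances that determine each other up to finitely many possibilities, like the ordered pairs $(u,v)$ and $(v,u)$.

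### 1.2. Learning

The decision maker fixes a sequence of distinct instances and a learning rule. Nature, knowing both, selects a model of the theory $T$. In each period the decision maker acts and then sees the outcome. Let $\rho(T)$ be the least long-run average loss that she can guarantee. Let $w(T)$ be the infimum of the widths of the generic forecast patterns implied by $T$.

### 1.3. Results

The main result, Theorem 1, states that in every tight language

$$c(G)\,w(T)\ \le\ \rho(T)\ \le\ w(T). \tag{1.2}$$

The constant $c(G)>0$ is the tightness of the language divided by the size of a class of twins. The outcome space, the payoff and the theory are arbitrary. Both inequalities can hold with equality. One sequence of instances, depending only on the language, achieves the upper bound in all these problems.

Theorem 2 derives the extension of Pęski's theorem. Under exact prediction, for any $Y$, a theory is informative if and only if it implies a generic pattern (1.1). Otherwise every rule has a worst-case mistake frequency of at least $c(G)/2$ at every horizon. The corresponding bound in (Pęski, n.d., Theorem 2) tends to zero as $|Y|$ grows.

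The change of criterion is necessary. Section 5.1 gives an informative theory with countably many outcomes whose consequences with generic support, even taken all together, are uninformative.

### 1.4. Applications

*Recommendation problems.* In product languages $c(G)=1$, so (1.2) is an exact formula. Under exact prediction, every theory implies a single pattern with the same optimal mistake rate, whether or not that rate is zero.

*Algebraic laws.* A countable informative system of polynomial identities on complex outcomes contains a finite informative subsystem. This is a case of Theorem 3, which covers first-order theories over saturated outcome spaces.

### 1.5. Related literature

The model and the notions of local set, generic set and tightness are from (Pęski, n.d.), which is the closest earlier work. For binary outcomes on product sets, a Sauer–Shelah lemma appears in (Chernikov, Palacín, and Takeuchi 2019). Learning of higher-arity relations from random samples is studied in (Coregliano and Malliaris 2024) and (Chernikov and Towsner 2025).

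Learning in an order fixed in advance goes back to (Ben-David, Kushilevitz, and Mansour 1997). For arbitrary outcome spaces and a sequence chosen by the adversary, it is characterized in (Hanneke, Raman, Shaeiri, and Subedi 2024) by the level-constrained Littlestone dimension. That dimension is infinite for many informative theories in the present model, such as "all customers agree about each movie."

I borrow from that paper the idea of using the number of shattered subsequences as a potential. Related counts appear in (Pajor 1985), (Anstee, Rónyai, and Sali 2002), (Alon, Hanneke, Holzman, and Moran 2021), (Hanneke and Wang 2026) and (Hanneke and Shaeiri 2026). Proposition 1 adapts the idea to arbitrary losses, with the outcomes outside the subsequence remaining visible.

The other ingredient, Proposition 2, is a density statement in the spirit of the ordering property of (Nešetřil and Rödl 1978). Its proof uses the container method of (Balogh, Morris, and Samotij 2015) and (Saxton and Thomason 2015).

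## 2. Language

### 2.1. Definitions and examples

Let $G$ be a group of permutations of an infinite set $X$. Images of sets and tuples under elements of $G$ are called *translates*. For finite $U\subseteq X$, let $G_U$ be the finite group of permutations of $U$ induced by the elements of $G$ that preserve $U$. The following definitions are Pęski's.

- A finite set $U$ is *local* if any two tuples in $U$ that are translates of each other lie in the same $G_U$-orbit.
- The language is *locally generated* if there are local sets $X_1\subseteq X_2\subseteq\cdots$ such that each finite set has a translate inside one of them.
- A finite set $S$ is *generic* if, for each $\varepsilon>0$, there is a local $U$ all of whose subsets of size at least $\varepsilon|U|$ contain a translate of $S$.
- The *tightness* $t(G)$ is the largest number such that every finite $F\subseteq X$ has a generic subset of size at least $t(G)|F|$.

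A language is *tight* if it is transitive, locally generated and has $t(G)>0$. **All languages below are tight.**

Translates of local sets are local, so every finite set lies in a local set. If $U$ is local, then $G_U$ is transitive on $U$. Singletons are generic, and so are subsets and translates of generic sets.

There are three standard examples (Pęski, n.d., Corollary 2 and Propositions 5 and 6). In $Product_d$, the set $X$ is a product of $d$ infinite sets, each permuted independently. Every finite set is generic, so $t(G)=1$. In $Graph_d$ and $Ordered\ Graph_d$, the symmetric group of $\mathbb N$ acts on $d$-element sets and on $d$-tuples of distinct elements, respectively. Both have $t(G)\ge d^{-d}$.

### 2.2. Patterns

Let $Y$ be any nonempty set. A *pattern* is a tuple $(a_1,\dots,a_r)$ of distinct instances together with a relation $R\subseteq Y^r$. The instances form its *support*. A model $\theta:X\to Y$ satisfies the pattern if

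$$(\theta(ga_1),\dots,\theta(ga_r))\in R\qquad\text{for all }g\in G.$$

A pattern in Pęski's sense excludes one element of $Y^r$. For finite $Y$, a pattern as defined here is a finite conjunction of his.

A *theory* $T$ is a set of patterns. Its set of models $\mathcal M(T)$ is assumed nonempty. This set is invariant, that is, closed under $\theta\mapsto\theta\circ g$. The theory *implies* a pattern if all its models satisfy it.

The *theory of* a nonempty invariant class consists of all patterns that hold throughout the class. Its models have the same restrictions to finite sets as the members of the class.

### 2.3. Group properties

Let $G_x$ be the stabilizer of $x$. Call $x'$ a *twin* of $x$ if the orbit $G_xx'$ is finite. This is the group-theoretic form of algebraic dependence in model theory.

**Lemma 1.** *Being twins is an equivalence relation preserved by $G$. No generic set contains two distinct twins. All twin classes have the same finite size $m(G)\le1/t(G)$.*

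Define

$$c(G)=\frac{t(G)}{m(G)}\ \ge\ t(G)^2.$$

We have $m(G)=1$ in $Product_d$ and $Graph_d$, and $m(G)=d!$ in $Ordered\ Graph_d$.

The next lemma is a version of (Pęski, n.d., Lemma 20).

**Lemma 2.** *Let $S$ be generic and $\delta\in(0,1)$. There are $\sigma>0$ and a finite $V\supseteq S$ with the following property. If $U\supseteq V$ is local and $D\subseteq U$ has $|D|\ge\delta|U|$, then $gS\subseteq D$ for at least a fraction $\sigma$ of all $g\in G_U$.*

Both lemmas are proved in Appendix A.

## 3. Learning

### 3.1. Model

Let $A$ be a nonempty set of actions and $\ell:A\times Y\to[0,1]$ a loss function. The payoff is $1-\ell$. Let $\Delta A$ be the set of countably supported distributions on $A$, and extend $\ell$ to it by taking expectations. *Exact prediction* is the case $A=Y$ and $\ell(a,y)=\mathbf 1\{a\ne y\}$.

An *instance process* $\bar x=(x_1,x_2,\dots)$ is a sequence of distinct instances. A *learning rule* $l$ maps past observations and the current instance to $\Delta A$. Put

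$$L_n(T;\bar x,l)=\sup_{\theta\in\mathcal M(T)}\frac1n\sum_{s=1}^n\ell\Big(l\big((x_u,\theta(x_u))_{u<s},x_s\big),\theta(x_s)\Big),$$

$$\rho(T)=\inf_{\bar x,l}\ \limsup_{n\to\infty}L_n(T;\bar x,l).$$

The theory is *sufficient for deduction*, or informative, if $L_n(T;\bar x,l)\to0$ for some $\bar x$ and $l$. For exact prediction and finite $Y$, this is Pęski's definition.

For $Z\subseteq Y$, let

$$v(Z)=\inf_{p\in\Delta A}\ \sup_{y\in Z}\ell(p,y),\qquad v(\varnothing)=0.$$

The function $v$ is monotone under inclusion. Under exact prediction, $v(Z)=1-1/|Z|$ for finite nonempty $Z$, and $v(Z)=1$ for infinite $Z$.

### 3.2. Forced sets

The following count takes the place of entropy. Fix a nonempty set $\mathcal O\subseteq Y^n$ of possible outcome sequences and a number $\gamma\ge0$.

**Definition 1.** A set of periods $J\subseteq\{1,\dots,n\}$ is *$\gamma$-forced* if the following holds. For every choice of sets $W_s(h)\subseteq Y$ with $v(W_s(h))\le\gamma$, where $s\in J$ and $h\in Y^{s-1}$, some $y\in\mathcal O$ satisfies

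$$y_s\notin W_s(y_1,\dots,y_{s-1})\qquad\text{for all }s\in J.$$

Thus Nature can defeat narrow forecasts in all the periods of $J$ at once, even though the forecasts use the whole past.

**Proposition 1.** *Let $\Phi$ be the number of $\gamma$-forced sets. For every $\eta>0$, there is a rule whose total loss on each sequence in $\mathcal O$ is at most*

$$(\gamma+\eta)n+\log_2\Phi.$$

The proof is in Appendix B. To apply the bound, I use the standard fact that, for $\delta\le1/2$, an $n$-element set has at most $2^{H(\delta)n}$ subsets of size at most $\delta n$. Here $H$ is the binary entropy function.

## 4. Main results

### 4.1. Generic frames

**Definition 2.** A *frame* is a tuple $(a_1,\dots,a_r)$ of distinct instances with a nonempty set $I\subseteq\{1,\dots,r\}$. The instances $a_i$ with $i\in I$ are its *targets*. The frame is *generic* if the set of targets is generic and no target $a_i$ has a twin $a_j$ with $j<i$.

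The set of all entries of a generic frame need not be generic.

**Definition 3.** A *forecast pattern* on a frame is given by sets $Z_i(h)\subseteq Y$, for $i\in I$ and $h\in Y^{i-1}$. It states that

$$\forall g\in G\ \ \exists i\in I:\qquad\theta(ga_i)\in Z_i\big(\theta(ga_1),\dots,\theta(ga_{i-1})\big).$$

Its *width* is $\sup_{i,h}v(Z_i(h))$. It is *generic* if its frame is generic. It is a *guessing pattern* if every $Z_i(h)$ is a singleton.

Let $w(T)$ be the infimum of the widths of the generic forecast patterns implied by $T$. There is always such a pattern, since one can take a single target and the set $Y$.

To use a forecast, the decision maker must already have seen the outcomes on which it depends. Let $U$ be a finite linearly ordered set of instances. A translate $(ga_1,\dots,ga_r)$ of a frame is *usable* in $U$ if it lies in $U$ and $ga_j$ precedes $ga_i$ whenever $i\in I$ and $j<i$.

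**Proposition 2.** *For each generic frame and each $\delta\in(0,1)$, there is a finite $F\subseteq X$ such that every local $U\supseteq F$ is a union of twin classes and has the following property. Order its twin classes uniformly at random, and list the members of each class consecutively. With probability at least $1-\delta$, every $D\subseteq U$ with $|D|\ge\delta|U|$ contains all the targets of some usable translate of the frame.*

The set $D$ may depend on the order. This is needed because Nature chooses a model after seeing the instance process. The proof is in Appendix C.

### 4.2. Arbitrary payoffs

**Theorem 1.** *Every tight language has an instance process $\bar x^*$ such that the following hold for all $Y$, $A$, $\ell$ and $T$.*

1. *For every process $\bar x$, every rule $l$ and every $n$,*
$$L_n(T;\bar x,l)\ge c(G)\,w(T).$$
2. *There is a rule $l$ such that*
$$\limsup_{n\to\infty}L_n(T;\bar x^*,l)\le w(T).$$

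*In particular, $c(G)w(T)\le\rho(T)\le w(T)$.*

*Proof. Part 1.* At least $n/m(G)$ of the instances $x_1,\dots,x_n$ have no earlier twin in the sequence. By tightness, they contain a generic set $S$ with $|S|\ge c(G)n$. The tuple $(x_1,\dots,x_n)$ with targets $S$ is a generic frame.

Put $\gamma=L_n(T;\bar x,l)/c(G)$. Let $p_i(h)$ be the mixed action of $l$ in period $i$ after outcomes $h$, and set

$$Z_i(h)=\{y:\ell(p_i(h),y)\le\gamma\}.$$

Then $v(Z_i(h))\le\gamma$. In any model of $T$, the total loss is at most $\gamma c(G)n\le\gamma|S|$. Hence some target has loss at most $\gamma$. Applying this to $\theta\circ g$ for every model $\theta$ and every $g$ shows that $T$ implies the forecast pattern with sets $Z_i$. Thus $w(T)\le\gamma$.

*Part 2.* I first construct the process. By local generation, there are only countably many frames up to translation. List representatives $\phi_1,\phi_2,\dots$ of the generic ones, and put $\delta_j=1/(j+1)$.

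Apply Proposition 2 with $\delta_j$ to $\phi_1,\dots,\phi_j$, and take a local set $U_j$ containing all the resulting sets $F$. Since $j\delta_j<1$, some order of $U_j$ satisfies the conclusion for all $j$ frames. Fix such an order.

The set $U_j$ has a translate disjoint from any given finite set $E$. Indeed, take a local $W\supseteq U_j\cup E$ with $|W|>|U_j||E|$. For uniform $g\in G_W$, the expectation of $|gU_j\cap E|$ is $|U_j||E|/|W|<1$.

The process $\bar x^*$ runs through stages $j=1,2,\dots$. Stage $j$ consists of $j|U_{j+1}|$ blocks. Each block is a translate of $U_j$ that is disjoint from all earlier blocks, listed in the order inherited from $U_j$. This construction uses only the language.

Now fix $Y$, $A$, $\ell$ and $T$. Let $\beta_j$ be the infimum, over rules, of the worst-case average loss on the ordered set $U_j$. By invariance, every block of stage $j$ has the same value.

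Suppose that $T$ implies a forecast pattern of width $\gamma$ on $\phi_k$, and let $j\ge k$. Let $\mathcal O$ be the set of outcome sequences of models of $T$ on $U_j$. A set $J$ of periods that contains the targets of a usable translate of $\phi_k$ is not $\gamma$-forced. To see this, take $W_s$ at each target to be the forecast set of the pattern, which depends only on earlier outcomes. Take $W_s=\varnothing$ in the other periods of $J$. No model avoids all these sets.

Every $\gamma$-forced set therefore has fewer than $\delta_j|U_j|$ elements. Proposition 1 gives

$$\beta_j\le\gamma+H(\delta_j).$$

Letting $j\to\infty$ and then taking the infimum over patterns, we get $\limsup_j\beta_j\le w(T)$.

On each block of stage $j$, use a rule with worst-case average loss at most $\beta_j+1/j$, ignoring the other blocks. The worst-case average over completed blocks has limit superior at most $w(T)$. In stage $j\ge2$, an unfinished block makes up at most a fraction $1/(j-1)$ of the elapsed periods. Its contribution vanishes. $\square$

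**Corollary 1.** *If $t(G)=1$, as in $Product_d$, then $\rho(T)=w(T)$ for every theory and every loss. Under exact prediction with any $Y$,*

$$\rho(T)\in\{0,\tfrac12,\tfrac23,\tfrac34,\dots\}\cup\{1\},$$

*and $T$ implies one forecast pattern $P$ with $\rho(\{P\})=\rho(T)$.*

*Proof.* Lemma 1 gives $c(G)=1$. Under exact prediction all widths belong to the displayed set, which is well ordered. Hence some $P$ attains $w(T)$, and $\rho(T)\le\rho(\{P\})\le w(T)=\rho(T)$. $\square$

### 4.3. Sufficiency for deduction

Say that a loss has *gap* $\kappa>0$ if each $Z\subseteq Y$ has either $v(Z)=0$ or $v(Z)\ge\kappa$. Exact prediction has gap $1/2$ for every $Y$. Naming a list of at most $k$ outcomes, with loss one if the true outcome is missing, has gap $1/(k+1)$. Every loss on a finite $Y$ has some gap.

**Theorem 2.** *Let the language be tight, let $Y$ be arbitrary, and let the loss have gap $\kappa$. The following are equivalent.*

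*(a) $T$ is sufficient for deduction.*

*(b) $T$ implies a generic forecast pattern of width zero.*

*(c) $L_n(T;\bar x,l)<\kappa c(G)$ for some $\bar x$, $l$ and $n$.*

*The pattern in (b) is by itself sufficient for deduction. Under exact prediction it can be taken to be a guessing pattern, the threshold in (c) is $c(G)/2$, and the rule in (a) can be taken deterministic.*

*Proof.* Clearly (a) implies (c). If (c) holds, part 1 of Theorem 1 gives $w(T)<\kappa$. Some implied generic forecast pattern then has width below $\kappa$, and hence width zero. Part 2 shows that such a pattern is sufficient for deduction, so (b) implies (a).

Under exact prediction, width zero means that each forecast set has at most one element. Replacing empty sets by singletons gives an implied guessing pattern. Finally, given a randomized rule, predict the outcome to which it assigns probability above $1/2$ if there is one, and predict arbitrarily otherwise. This at most doubles the loss. $\square$

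The lower bound on the mistake frequency in (Pęski, n.d., Theorem 2) is at most $t(G)/(2+\log_2|Y|)$. The bound $c(G)/2$ is larger for every $|Y|\ge2$ when $m(G)=1$. In any tight language it is larger once $Y$ is large enough.

For an illustration of (b), let $Y$ be a field. Suppose that $T$ implies a nonzero polynomial identity on a generic set, of degree at most one in each variable. Substitute the outcomes one at a time. As long as the remaining polynomial is nonzero, at most one value of the next variable makes it identically zero. Guess that value. The polynomial starts nonzero and ends as zero, so some guess is right. Vanishing minors give the low-rank example of the introduction.

For finite $Y$, Pęski's counting argument removes the entries that are not targets.

**Corollary 2.** *For exact prediction and finite $Y$, the guessing pattern in Theorem 2 can be chosen so that all its entries are targets.*

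*Proof.* Take a deterministic rule that makes at most $\varepsilon n$ mistakes on $x_1,\dots,x_n$. An outcome sequence is determined by the positions of the mistakes and the true values there. So there are at most $2^{H(\varepsilon)n}|Y|^{\varepsilon n}$ sequences. For small $\varepsilon$, this is less than $2^{t(G)n}$.

Hence the models have fewer than $2^{|S|}$ restrictions to some generic $S$. Enumerate $S$, and always guess a most frequent value among the restrictions consistent with the past. Each wrong guess at least halves their number, so not all guesses are wrong. The frame is generic by Lemma 1. $\square$

When $Y=\{0,1\}$, such a pattern excludes exactly one assignment on a generic set. This recovers the criterion of (Pęski, n.d., Theorem 1).

### 4.4. First-order theories

A guessing pattern has finitely many variables, but for infinite $Y$ its guesses need not have a finite description. The next result gives a finite description whenever compactness is available.

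Let $Y$ be a first-order structure. I use the following standard property of $\aleph_1$-saturated structures: a countable set of formulas with parameters, in countably many variables, has a solution if each finite subset has one. Finite structures and the field $\mathbb C$ are examples.

**Theorem 3.** *Let the language be tight, $X$ countable and $Y$ $\aleph_1$-saturated. Let $T$ be a countable set of patterns whose relations are definable in $Y$. Under exact prediction, $T$ is sufficient for deduction if and only if some finite subset of $T$ is.*

*Proof.* Only one direction needs proof. By Theorem 2, $T$ implies a guessing pattern on a generic frame. Let its targets, in order, be $s_1,\dots,s_k$.

A *$j$-tree* is a family of models $\theta_\tau$, indexed by binary strings $\tau=(\tau_j,\dots,\tau_k)$, with the following property. If $\tau$ and $\tau'$ first differ at index $i$, then $\theta_\tau$ and $\theta_{\tau'}$ agree on the entries before $s_i$ and disagree at $s_i$. A $(k+1)$-tree is a single model.

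I claim that a theory implies some guessing pattern on this frame if and only if its models contain no $1$-tree.

Suppose there is a $1$-tree, and fix any guesses. Once $\tau_1,\dots,\tau_{j-1}$ are chosen, the remaining models agree before $s_j$ and so receive the same guess there. Their value at $s_j$ depends only on $\tau_j$ and differs between its two choices. Choose $\tau_j$ to make the guess wrong. The resulting model violates the pattern.

Conversely, suppose there is no $1$-tree. After outcomes $h$ on the entries before $s_j$, guess a value $y$ such that the models extending $(h,y)$ contain a $(j+1)$-tree. If there is no such value, guess arbitrarily.

Assume that a model $\theta$ defeats all these guesses. We show, for $j=k,\dots,1$, that the models agreeing with $\theta$ before $s_j$ contain a $j$-tree. Those agreeing with $\theta$ up to and including $s_j$ contain a $(j+1)$-tree, by induction or, when $j=k$, because of $\theta$ itself. So the guessed value also admits a $(j+1)$-tree. It differs from $\theta(s_j)$, and the two trees together form a $j$-tree. For $j=1$ this is a contradiction. By invariance, some guess is also right on every translate. This proves the claim.

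Now introduce a variable for each value $\theta_\tau(x)$, with $\tau\in\{0,1\}^k$ and $x\in X$. The statement that the $\theta_\tau$ form a $1$-tree of models of $T$ is a countable set of formulas. It has no solution, so some finite subset has none. That subset involves only a finite $T_0\subseteq T$. By the claim, $T_0$ implies a generic guessing pattern, and Theorem 2 applies. $\square$

## 5. Examples in various languages

The first two examples concern exact prediction and show which parts of the finite theory fail. The last two show the limits of Theorems 1 and 2.

### 5.1. Graph: generic support is not enough

**Proposition 3.** *In $Graph_2$, there is an informative theory $T$ with countable $Y$ such that the set $T'$ of all patterns with generic support implied by $T$ has $\rho(T')\ge1/2$.*

*Proof.* Choose an even function $f:\mathbb Z\to\{0,1\}$ with the following property. For every finite $E\subseteq\mathbb Z$ and every $\tau:E\to\{0,1\}$, there is $z$ with $f(2z+e)=\tau(e)$ for all $e\in E$. These countably many requirements can be met on disjoint intervals of positive integers.

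Let $Y=\mathbb Z\times\{0,1\}$, and let $T$ be the theory of the models

$$\theta_\alpha(\{u,v\})=\big(\alpha_u+\alpha_v,\ f(\alpha_u-\alpha_v)\big),\qquad\alpha:\mathbb N\to\mathbb Z.$$

The outcomes on the edges $12,13,23,14$ determine $\alpha_1,\dots,\alpha_4$, and hence the outcome on $24$. This gives a generic guessing pattern with one target. So $T$ is informative.

Every generic set is a bipartite graph, because every finite graph has a bipartite subgraph with at least half its edges. Take any $b:X\to\{0,1\}$ and put

$$\theta(\{u,v\})=\big(2^u+2^v,\ b(\{u,v\})\big).$$

Consider a finite bipartite graph with parts $P$ and $Q$. Set $\alpha_u=2^u+z$ on $P$ and $\alpha_v=2^v-z$ on $Q$. The numbers $2^u-2^v$, for $u\in P$ and $v\in Q$, are distinct. Hence $z$ can be chosen so that $\theta_\alpha=\theta$ on this graph.

It follows that $\theta$ satisfies $T'$ for every $b$. Drawing the values of $b$ by independent fair coins gives every rule an expected loss of at least $1/2$ per period. $\square$

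### 5.2. Product: the order matters

For finite $Y$, it suffices to exhaust slowly growing local sets from a generating sequence, each in any order (Pęski, n.d., Proposition 3). This fails for countable $Y$.

In $Product_2$, let $Y$ be the set of finite binary matrices. Take the theory of the following models. Nature chooses an infinite binary matrix, a positive integer $r(u)$ for each row $u$ of $X$, and a positive integer $s(v)$ for each column $v$. The outcome $\theta(u,v)$ is the upper left $r(u)\times s(v)$ corner of the matrix.

Consider the frame $(u,v),(u',v'),(u,v'),(u',v)$, with the last two entries as targets. The first two outcomes reveal all four integers. If $s(v')\le s(v)$, the third outcome is a known corner of the first. Otherwise the fourth is a known corner of the second. So the theory is informative.

Now let a process list squares on fresh rows and columns, each square row by row with its columns in a fixed order. Nature can number the rows and columns in order of first appearance. The lower right bit of every outcome is then new, and every rule has worst-case average loss at least $1/2$.

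### 5.3. Ordered graph: the constant is attained

The upper bound in (1.2) is an equality in product languages. The lower bound can be an equality in a language with twins.

In $Ordered\ Graph_2$, we have $c(G)\ge1/8$. Let $A=\{0,1\}$ and $Y=\{0,1,0^*,1^*\}$. The loss is one if the outcome is an unstarred bit different from the action, and zero otherwise. Thus $v(Z)=1/2$ if $\{0,1\}\subseteq Z$, and $v(Z)=0$ otherwise.

Let $T$ be the theory of the following models. Nature chooses $P\subseteq\mathbb N$. For $u\in P$ and $v\notin P$, the outcome $\theta(u,v)$ is any bit, and $\theta(v,u)$ is the same bit with a star. All other outcomes are $0^*$.

A random choice of $P$ shows that every finite set of instances has at least a quarter of its elements in some $P\times(\mathbb N\setminus P)$. So the targets of any generic frame lie in such a product. No target is preceded by its twin, and Nature can therefore choose their bits successively to defeat any forecasts of width zero. Hence $w(T)=1/2$.

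By Hoeffding's inequality and a union bound, some tournament on $n$ vertices has at most $n^2/8+n^{3/2}$ arcs from any vertex set to its complement. Observe its arcs first, acting by a fair coin. Then observe the reversed arcs, playing the bit already seen, at no loss. The total loss on these $n(n-1)$ instances is at most $n^2/16+n^{3/2}/2$. Repeating this on disjoint copies, with $n$ arbitrarily large, gives $\rho(T)\le1/16$. By Theorem 1, $c(G)=1/8$ and

$$\rho(T)=\tfrac1{16}=c(G)\,w(T).$$

### 5.4. Losses without a gap

In any tight language, let $A=Y=[0,1]$ and $\ell(a,y)=|a-y|$. Take the theory of those models that, for some $j\ge1$, have values in $\{0,1/j\}$ and are nonzero at most $j$ times. Always playing zero gives total loss at most one, so the theory is informative.

An implied pattern with at most $j$ entries holds for every $\theta:X\to\{0,1/j\}$. Any set of such patterns therefore has loss rate at least $1/(2j)$. No finite set of consequences is informative, so the gap cannot be dropped from Theorem 2.

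## 6. Comments and conclusion

Pęski conjectures that tightness also matters for the informativeness of probabilistic patterns, and leaves their definition open. Proposition 2 gives one precise version of this.

Let $Y$ be countable. A *probabilistic theory* is a nonempty set $\Pi$ of priors on $Y^X$ that is closed under the action of $G$. No independence is assumed. Define $L_n$ and $\rho(\Pi)$ by the worst expected loss over $\Pi$. Let $\bar w(\Pi)$ be the infimum of all $\gamma$ for which some generic frame and mixed actions $p_i(h)$ satisfy

$$\frac1{|I|}\sum_{i\in I}\mathbb E_\mu\,\ell\Big(p_i\big(\theta(a_1),\dots,\theta(a_{i-1})\big),\theta(a_i)\Big)\le\gamma\qquad\text{for all }\mu\in\Pi.$$

**Proposition 4.** *In a tight language, $c(G)\bar w(\Pi)\le\rho(\Pi)\le\bar w(\Pi)$.*

*Proof.* For the lower bound, use the frame and actions from part 1 of the proof of Theorem 1. Their expected loss, averaged over the targets, is at most $L_n/c(G)$.

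For the upper bound, fix a frame and actions as in the definition. For large $j$, remove disjoint target sets of usable translates from $U_j$ until fewer than $\delta_j|U_j|$ instances remain. Play the actions $p_i$ on each removed set. By invariance, the expected average loss on a block of stage $j$ is at most $\gamma+\delta_j$. Conclude as in Theorem 1. $\square$

Here the pattern must be accurate on average over its targets. Theorem 1 asks much less of a deterministic theory, since one accurate forecast suffices.

Two limitations remain. The results give no useful rate of convergence. Also, the example in Section 5.3 uses outcomes that convey information at no loss. I do not know whether the factor $m(G)$ is needed for exact prediction with infinite $Y$.

## References

Alon, N., S. Hanneke, R. Holzman, and S. Moran (2021): "A Theory of PAC Learnability of Partial Concept Classes," *Proceedings of FOCS 2021*.

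Anstee, R., L. Rónyai, and A. Sali (2002): "Shattering News," *Graphs and Combinatorics*, 18, 59–73.

Balogh, J., R. Morris, and W. Samotij (2015): "Independent Sets in Hypergraphs," *Journal of the American Mathematical Society*, 28, 669–709.

Ben-David, S., E. Kushilevitz, and Y. Mansour (1997): "Online Learning versus Offline Learning," *Machine Learning*, 29, 45–63.

Chernikov, A., D. Palacín, and K. Takeuchi (2019): "On $n$-Dependence," *Notre Dame Journal of Formal Logic*, 60, 195–214.

Chernikov, A., and H. Towsner (2025): "Higher-Arity PAC Learning, VC Dimension and Packing Lemma," arXiv:2510.02420.

Coregliano, L. N., and M. Malliaris (2024): "High-Arity PAC Learning via Exchangeability," arXiv:2402.14294.

Hanneke, S., V. Raman, A. Shaeiri, and U. Subedi (2024): "Multiclass Transductive Online Learning," arXiv:2411.01634.

Hanneke, S., and A. Shaeiri (2026): "A Theory of Adversary-Directed Online Learning," arXiv:2612.00319.

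Hanneke, S., and H. Wang (2026): "Universal Multiclass Transductive Online Learning," arXiv:2605.30479.

Nešetřil, J., and V. Rödl (1978): "On a Probabilistic Graph-Theoretical Method," *Proceedings of the American Mathematical Society*, 72, 417–421.

Pajor, A. (1985): *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, Paris.

Pęski, M. (n.d.): "Learning through Theories," working paper, University of Chicago.

Saxton, D., and A. Thomason (2015): "Hypergraph Containers," *Inventiones Mathematicae*, 201, 925–992.

## Appendix A. Group properties

### A.1. Proof of Lemma 1

Let $U$ be local and $x,x'\in U$. By locality, the $G_U$-orbit of $(x,x')$ consists of all its translates inside $U$. Since $G_U$ is transitive, counting by either coordinate gives

$$|G_U\cdot(x,x')|=|U|\,|G_xx'\cap U|=|U|\,|G_{x'}x\cap U|. \tag{A.1}$$

Every finite set lies in a local set. Hence $G_xx'$ is finite if and only if $G_{x'}x$ is, and the relation is symmetric.

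If $G_xx'$ and $G_{x'}x''$ are finite, then $G_xx''$ is covered by finitely many translates of $G_{x'}x''$, one for each point of $G_xx'$. So the relation is transitive. Reflexivity and invariance are immediate.

Let $x\ne x'$ be twins. The graph on $X$ with edges $\{gx,gx'\}$ has maximum degree at most $\Delta=|G_xx'|+|G_{x'}x|$. Every finite $U$ thus has a subset of size at least $|U|/(\Delta+1)$ with no translate of $\{x,x'\}$. So no generic set contains both $x$ and $x'$.

By tightness, a finite subset $F$ of a twin class satisfies $t(G)|F|\le1$. Finally, all classes have the same size because $G$ is transitive. $\square$

### A.2. Proof of Lemma 2

Assume $S\ne\varnothing$. Choose a finite $V_0$ all of whose subsets of size at least $\delta|V_0|/2$ contain a translate of $S$. Put $V=V_0\cup S$.

For uniform $g\in G_U$, the fraction $|V_0\cap g^{-1}D|/|V_0|$ has mean at least $\delta$. It is therefore at least $\delta/2$ with probability at least $\delta/2$. In that event $gS'\subseteq D$ for some translate $S'\subseteq V_0$ of $S$.

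There are at most $2^{|V_0|}$ such sets $S'$. By locality, each $gS'$ has the same distribution as $gS$. Hence $\sigma=\delta\,2^{-|V_0|-1}$ works. $\square$

## Appendix B. Proof of Proposition 1

A *history* is an initial segment of a sequence in $\mathcal O$. For each history $h$, define a family $\mathcal F(h)$ of sets of future periods by backward induction. If $h$ has length $n$, put $\mathcal F(h)=\{\varnothing\}$. If $h$ has length $s-1<n$, then for $J\subseteq\{s+1,\dots,n\}$ put

$$Z(h,J)=\{y:\ hy\text{ is a history and }J\in\mathcal F(hy)\}.$$

Define

$$\mathcal N(h)=\{J:Z(h,J)\ne\varnothing\},\qquad\mathcal B(h)=\{J:v(Z(h,J))>\gamma\},$$

$$\mathcal F(h)=\mathcal N(h)\cup\{\{s\}\cup J:J\in\mathcal B(h)\}.$$

Then $\mathcal B(h)\subseteq\mathcal N(h)$ and $|\mathcal F(h)|=|\mathcal N(h)|+|\mathcal B(h)|$. Also $\varnothing\in\mathcal F(hy)\subseteq\mathcal N(h)$ for every history $hy$. Write $h_0$ for the empty history.

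**Every $J\in\mathcal F(h_0)$ is $\gamma$-forced.** Fix sets $W_s$ as in Definition 1. We construct a sequence one period at a time, keeping $J\cap\{s,\dots,n\}\in\mathcal F(h)$ when $h$ has length $s-1$. Let $J'=J\cap\{s+1,\dots,n\}$.

If $s\notin J$, the set $Z(h,J')$ is nonempty, and we choose $y_s$ in it. If $s\in J$, then $v(Z(h,J'))>\gamma\ge v(W_s(h))$. By monotonicity of $v$, we can choose $y_s\in Z(h,J')\setminus W_s(h)$. The completed sequence lies in $\mathcal O$ and avoids all the forecasts. Consequently $|\mathcal F(h_0)|\le\Phi$.

**The rule.** At history $h$, for each $J\in\mathcal N(h)\setminus\mathcal B(h)$, choose $p_J\in\Delta A$ with loss at most $\gamma+\eta$ throughout $Z(h,J)$. For $J\in\mathcal B(h)$, choose $p_J$ arbitrarily. Play the uniform average $p$ of the $p_J$ over $J\in\mathcal N(h)$.

Suppose that the outcome is $y$, and put

$$\alpha=\frac{|\mathcal B(h)|}{|\mathcal N(h)|}\in[0,1],\qquad\beta=1-\frac{|\mathcal F(hy)|}{|\mathcal N(h)|}\in[0,1).$$

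If $J\in\mathcal F(hy)\setminus\mathcal B(h)$, then $y\in Z(h,J)$ and $\ell(p_J,y)\le\gamma+\eta$. The other sets $J$ make up at most a fraction $\alpha+\beta$ of $\mathcal N(h)$. Therefore

$$\begin{aligned}
\ell(p,y)&\le\gamma+\eta+\alpha+\beta\\
&\le\gamma+\eta+\log_2(1+\alpha)-\log_2(1-\beta)\\
&=\gamma+\eta+\log_2\frac{|\mathcal F(h)|}{|\mathcal F(hy)|}.
\end{aligned}$$

Summing over the periods bounds the total loss by $(\gamma+\eta)n+\log_2|\mathcal F(h_0)|$. $\square$

## Appendix C. Proof of Proposition 2

Give each instance a label that records its approximate position in the order. A set $D$ that violates the conclusion yields an independent set in a hypergraph of labelled instances. The container theorem almost covers all independent sets by a small family of sets. This family is small enough for a union bound.

### C.1. Containers

Let $\Gamma$ be a $d$-uniform hypergraph with $N$ vertices and $e(\Gamma)>0$ edges. Edges may be repeated and are counted with multiplicity. Let $\Delta_i$ be the largest number of edges that contain a given set of $i$ vertices. A vertex set is *independent* if it contains no edge.

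**Lemma 3** (Balogh, Morris, and Samotij 2015, Theorem 2.2). *For all $d\ge1$, $b\ge1$ and $\varepsilon\in(0,1)$, there is $C>0$ with the following property. Suppose that $p\in(0,1)$ and*

$$\Delta_i\le b\,p^{i-1}\frac{e(\Gamma)}N\qquad(i=1,\dots,d). \tag{C.1}$$

*Then there is a family $\mathcal K$ of at most $\sum_{j\le CpN}\binom Nj$ vertex sets, each containing fewer than $\varepsilon e(\Gamma)$ edges, such that every independent set $E$ satisfies $|E\setminus K|\le CpN$ for some $K\in\mathcal K$.*

This is the cited theorem with parameter $\varepsilon/b$, applied to the increasing family of sets that contain at least $\varepsilon e(\Gamma)$ edges. By the bound on $\Delta_1$, such sets have at least $\varepsilon N/b$ vertices, as that theorem requires.

### C.2. Constants

Write $m=m(G)$. Let $s_1,\dots,s_k$ be the targets of the frame, in order. Choose one entry from each twin class that meets the frame and contains no target. Call these entries $u_1,\dots,u_r$, where $r$ may be zero. No two of the $d=r+k$ instances $u_1,\dots,u_r,s_1,\dots,s_k$ are twins.

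Choose constants in the following order.

1. Take an integer $q\ge4k/\delta$.
2. Take $\sigma\in(0,1)$ and $V$ from Lemma 2, for the set of targets and density $\delta/(4q^k)$.
3. Put
$$\beta=\frac\sigma{2d},\qquad\varepsilon=\frac\sigma{2q^k},\qquad\zeta=\min\Big\{\frac\beta{2q},\frac\delta4\Big\}.$$
4. Take $C$ from Lemma 3, for $d$, $b=d^2q$ and $\varepsilon$.
5. Take $p\in(0,1)$ so small that
$$Cp\le\tfrac12,\qquad Cpq<\zeta,\qquad2^{qH(Cp)}\le\exp(\zeta^2/m).$$

Let $F$ be a finite set containing the frame, $V$ and one whole twin class. For each ordered pair of distinct instances $x,x'$ among the $d$ chosen ones, include in $F$ at least $p^{-d}$ points of the infinite orbit $G_xx'$. Enlarge $F$ so that $\exp(-\zeta^2|F|/m)\le\delta$.

Let $U\supseteq F$ be local, and put $n=|U|$. Since $G_U$ is transitive and $U$ contains a twin class, $U$ is a union of $n/m$ twin classes.

### C.3. The hypergraph

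The vertex set of $\Gamma$ is $U\times\{0,\dots,q-1\}$, so $N=qn$. For each $g\in G_U$ and each choice of $1\le j_1<\dots<j_k\le q-1$, include the edge

$$\{(gu_1,0),\dots,(gu_r,0),(gs_1,j_1),\dots,(gs_k,j_k)\}. \tag{C.2}$$

Thus $0<e(\Gamma)\le q^k|G_U|$.

In a uniformly random edge, the instance in each position is uniform on $U$. Hence $\Delta_1\le d\,e(\Gamma)/n$. By (A.1) and the choice of $F$, the instances in any two positions are uniform on a set of at least $np^{-d}$ pairs. Hence, for $2\le i\le d$,

$$\Delta_i\le\Delta_2\le d^2p^d\,e(\Gamma)/n.$$

So (C.1) holds. Lemma 3 gives a family $\mathcal K$ with

$$|\mathcal K|\le2^{H(Cp)qn}\le\exp(\zeta^2n/m). \tag{C.3}$$

Every independent set has fewer than $\zeta n$ vertices outside some member of $\mathcal K$.

For $K\in\mathcal K$, define

$$P_K=\{x\in U:(x,0)\notin K\},$$

$$R_K=\{x\in U:(x,j)\in K\text{ for at least }k\text{ nonzero labels }j\}.$$

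**Lemma 4.** *If $|P_K|\le\beta n$, then $|R_K|<\delta n/4$.*

*Proof.* Suppose that $|R_K|\ge\delta n/4$. By the pigeonhole principle, there are nonzero labels $j_1<\dots<j_k$ and a set $R$ of size at least $\delta n/(4q^k)$ with $R\times\{j_1,\dots,j_k\}\subseteq K$.

By Lemma 2, at least a fraction $\sigma$ of the elements of $G_U$ send all targets into $R$. At most a fraction $r\beta\le\sigma/2$ send some $u_i$ into $P_K$. Thus $K$ contains at least $\sigma|G_U|/2\ge\varepsilon e(\Gamma)$ edges, a contradiction. $\square$

### C.4. The random order

Give the twin classes independent uniform values $\xi\in[0,1)$, and order them by these values. For $x$ in a class with value $\xi$, put $\lambda(x)=\lfloor q\xi\rfloor$. Associate a random variable $W_K$ with each $K\in\mathcal K$.

- If $|P_K|>\beta n$, let $W_K$ count the $x\in P_K$ with $\lambda(x)=0$. Then $\mathbb EW_K>\beta n/q\ge2\zeta n$.
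- If $|P_K|\le\beta n$, let $W_K$ count the $x\in U$ with $(x,\lambda(x))\in K$. An instance outside $R_K$ appears in $K$ with at most $k$ labels. By Lemma 4, $\mathbb EW_K\le|R_K|+kn/q<\delta n/2$.

Each $W_K$ is a sum of $n/m$ independent variables with values in $[0,m]$. By Hoeffding's inequality, a deviation of at least $\zeta n$ from the mean in a specified direction has probability at most $\exp(-2\zeta^2n/m)$. By (C.3), with probability at least $1-\exp(-\zeta^2n/m)\ge1-\delta$, every $K\in\mathcal K$ satisfies

$$W_K>\zeta n\ \text{ in the first case},\qquad W_K<\delta n/2+\zeta n\ \text{ in the second}. \tag{C.4}$$

Fix such a realization. Let $D\subseteq U$ contain the targets of no usable translate, and put

$$E=\{(x,\lambda(x)):x\in U,\text{ and }x\in D\text{ or }\lambda(x)=0\}.$$

I claim that $E$ is independent. Suppose that it contains an edge (C.2). Each $gs_i$ has a nonzero label and so belongs to $D$. Consider an entry $a$ that precedes $s_i$ in the frame.

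If the twin class of $a$ contains no target, then $\lambda(ga)=0<j_i$. Otherwise the class contains a target $s_{i'}$. No target is preceded by a twin, so $s_{i'}$ comes no later than $a$, and $i'<i$. Then $\lambda(ga)=j_{i'}<j_i$. In both cases $ga$ precedes $gs_i$ in $U$. The translate is therefore usable, contrary to the choice of $D$.

Choose $K\in\mathcal K$ with $|E\setminus K|<\zeta n$. In the first case, every $x$ counted by $W_K$ gives a vertex $(x,0)\in E\setminus K$, which contradicts (C.4). So the second case holds, and

$$|D|\le W_K+|E\setminus K|<\delta n/2+2\zeta n\le\delta n.$$

Hence every subset of $U$ of size at least $\delta n$ contains the targets of a usable translate. $\square$
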